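# The Condition Number of LandscapeSHAP: How Much Credit Changes Hands?

Claude

*Autonomous unpublished manuscript*

**Abstract.** LandscapeSHAP, introduced by Milićević, explains a model trained on persistence landscapes by assigning a Shapley value to every point of the persistence diagram. Each single value is known to be stable. We ask whether the explanation as a whole is stable: how much credit changes hands in total when the diagram moves by $\varepsilon$? For general Lipschitz models the known bound is linear in the number $N$ of points. We determine the answer up to absolute constants, both at every diagram in general position and in the worst case.

Locally, the answer is a closed formula in the *depths* of the points, where the depth of a point is the first landscape layer on which it appears. Points that never enter the model's input can dominate this formula. Globally, we find the modulus of continuity in terms of $N$, the number of layers and the grid. Its dependence on $N$ is eventually logarithmic, and on fine grids it is Hölder with exponent $1/2$. For Vietoris–Rips diagrams this gives stability independent of the sample size. Finally, a logarithm is forced by the Efficiency and Null player axioms alone. For each landscape coordinate, the Lipschitz constant of LandscapeSHAP is within an additive $3/2$ of the best that any rule with these two axioms can have.

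## 1 Introduction

The stability theorem is a main reason to trust persistent homology on noisy data: nearby inputs have diagrams that are close in the bottleneck distance [7, 4]. Persistence landscapes inherit this property [2], and so do the predictions of Lipschitz models trained on them. In the supremum norm, none of these guarantees depends on the number of points in the diagram.

Milićević [13] recently added an explanation step to this pipeline. The points of the diagram are treated as players, and a coalition is worth the model's prediction on its landscape. The Shapley value [17] then divides the prediction among the points. The same paper proves that the credit of each point is a Lipschitz function of the diagram.

However, an explanation is read as a whole. One colors the diagram by credit and draws conclusions about regions, for instance that the short bars drive a prediction. When many points share one prediction, most individual credits are small. A small change in each of them can then reverse the conclusion about a region. We therefore study the total change.

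### Our contributions

Let $D$ and $D'$ be diagrams whose points are matched with cost at most $\varepsilon$. Let $f$ be a model that reads $K$ landscape layers on a set $M\subset\mathbb R$, and let $\varphi_i(v_f;D)$ be the credit of point $i$. We study the *credit moved*,
$$\Gamma_f(D,D')=\sum_i\big|\varphi_i(v_f;D)-\varphi_i(v_f;D')\big|.$$
If $f$ is $L$-Lipschitz in the supremum norm, the argument of [13] gives $\Gamma_f\le 2NL\varepsilon$ for $N$ matched pairs.

We begin with a single landscape coordinate, which also gives a bound for every linear model.

**Theorem (Theorems 3.1 and 3.3).** *For a coordinate in layer $k\le N$, LandscapeSHAP moves at most $(\frac32+\log\frac Nk)\,\varepsilon$ credit. For any rule satisfying Efficiency and Null player, the corresponding constant is at least $\sum_{j=k}^N\frac1j>\log\frac Nk$.*

Our main result concerns arbitrary Lipschitz models. Sort the depths of the points as $\rho_1\le\dots\le\rho_N$ and put
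$$\kappa(D)=\sum_{s=1}^N\sqrt{\frac{K}{s\,\max(K,\rho_s)}}.$$
Let $\operatorname{cond}(D)$ be the largest rate at which credit moves under small perturbations of $D$, over all $1$-Lipschitz models.

**Theorem (Theorems 4.5 and 4.9).** *We always have $\Gamma_f(D,D')\le 6L\varepsilon\,(\kappa(D)+\kappa(D'))$. For every diagram in general position,*
$$\tfrac13\,\kappa(D)\le\operatorname{cond}(D)\le 6\,\kappa(D).$$

The condition number is a supremum over all models of a quantity involving $2^N$ coalitions. In contrast, on a finite grid $\kappa(D)$ is computed by sorting the tent values.

Next we consider all diagrams whose bars lie in a window $[0,G]$.

**Theorem (Theorems 5.2 and 5.4).** *Let $M$ be $\mathbb R$ or a uniform grid of at least five points on $[0,G]$. Let $N\ge2$ and $0<\varepsilon\le G/(16\log_2N)$. Over all $1$-Lipschitz models and diagrams with at most $N$ points, the supremum of $\Gamma_f$ is, up to absolute constants,*
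$$\varepsilon\sqrt{\min(N,Q)}\,\Big(2+\log^+\frac NQ\Big),\qquad Q=K\min\Big(|M|,\frac G\varepsilon\Big).$$

On fine grids and for $N\ge Q$, this has order $\sqrt{KG\varepsilon}\,\log(eN/Q)$. In the extremal example the prediction does not change, and the credit passes between two distant regions of the diagram. For point clouds in $\mathbb R^a$ the factor $\log N$ can be replaced by a multiple of $\log(G/\varepsilon)$ (Corollary 5.3). A logarithm is needed even for planar point clouds and a linear model (Example 3.4).

Section 2 fixes notation. Section 3 treats landscape games and linear models, Section 4 the condition number, and Section 5 the modulus of continuity. Section 6 discusses what remains open.

### Related works

**Shapley values in topology and geometry.** The closest work is [13]. Besides the bound for each player, it proves a bound for a single coordinate whose sum over all ranks is about $2\varepsilon\log(N/k)$. That bound compares points of equal rank rather than matched points. Cabello and Chan [3] compute Shapley values of planar geometric games, and Papillon and Miolane [16] attribute predictions to the cells of a complex.

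**Robustness of Shapley values.** Lin, Covert and Lee [11] and Wang and Jia [20] bound the sensitivity of attributions over all games with a given number of players. Kumabe and Yoshida [9] study $\ell^1$ to $\ell^1$ Lipschitz constants for matching and spanning tree games. We know of no earlier two-sided estimate at an individual persistence diagram.

**Maps from $\ell^\infty$ to $\ell^1$.** For $k=1$, the order $\log N$ in Section 3 should be regarded as known. Epasto, Mahdian, Mirrokni and Zampetakis [8] prove logarithmic upper and lower bounds for soft-max functions, using nearly the matrices of the airport game. Braga et al. [1] show that support preserving maps between the spheres of $\ell^N_\infty$ and $\ell^N_1$ are not equi-uniformly continuous. They also suggest informally that a certain map, which is the airport Shapley value, comes closest. Cheng, Cheng and Wang [5] find sharp asymptotics for maps of nonzero degree into Euclidean spheres. They average over a product Laplace measure, which is close in spirit to our proof of Theorem 3.3. Section 3 adds optimality up to an additive constant, for every order statistic.

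**Decision trees and random samples.** Lemma 4.3 is the decision tree inequality of O'Donnell and Servedio [14], applied to biased coins and integrated over the bias. A similar variance identity appears for Poisson hulls [10], and relating depth to visibility in a random sample goes back to Clarkson and Shor [6]. We evaluate the resulting bound for landscapes and show that it is attained, up to a constant, at every diagram in general position.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, $H_N=\sum_{j\le N}1/j$ and $\log^+=\max(0,\log)$. Logarithms are natural unless a base is shown.

### 2.1 Shapley values

A *game* is a function $u:2^{[N]}\to\mathbb R$ with $u(\varnothing)=0$. Put $\partial_iu(S)=u(S\cup\{i\})-u(S\setminus\{i\})$. Let $S_p$ be the random coalition containing each player independently with probability $p$. We use Owen's formula [15] for the Shapley value:
$$\varphi_i(u)=\int_0^1\mathbf E[\partial_iu(S_p)]\,dp.\tag{1}$$
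The Shapley value is linear and symmetric. It satisfies *Efficiency*, $\sum_i\varphi_i(u)=u([N])$, and *Null player*, $\varphi_i(u)=0$ whenever $\partial_iu\equiv0$. Adding null players does not change the other values.

### 2.2 Persistence landscapes

A *diagram* is a finite family $D=\{(b_i,d_i)\}_{i=1}^N$ of real pairs with $b_i\le d_i$. We also call its points *bars*. The tent function of point $i$ is
$$\ell_i(m)=\max\big(0,\min(m-b_i,\,d_i-m)\big),$$
with apex at $c_i=(b_i+d_i)/2$. The landscape game $v_{(k,m)}(S)$ is the $k$-th largest of the values $\ell_i(m)$, $i\in S$, and is $0$ if $|S|<k$.

Fix $K\ge1$ and a nonempty set $M$ that is finite or equal to $\mathbb R$. The landscape $\Lambda_D(S)$ is the function $(k,m)\mapsto v_{(k,m)}(S)$ on $[K]\times M$. A *model* is a real function $f$ on the bounded functions on $[K]\times M$. Its game is
$$v_f(S;D)=f(\Lambda_D(S))-f(0).$$
Lipschitz constants of models refer to the supremum norm. A model with constant $L_f$ in the $1$-norm, as in [13], has $L\le L_fK|M|$.

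Two diagrams on the same index set are *$\varepsilon$-matched* if $|b_i-b_i'|\le\varepsilon$ and $|d_i-d_i'|\le\varepsilon$ for all $i$. Diagrams at bottleneck distance at most $\varepsilon$ become $\varepsilon$-matched after adding diagonal points, which are null players. Tent values and order statistics are $1$-Lipschitz, so
$$\|\Lambda_D(S)-\Lambda_{D'}(S)\|_\infty\le\varepsilon\quad\text{for every }S.\tag{2}$$

Write $\Phi_k(x)$ for the vector of Shapley values of $v_{(k,m)}$ when the tent values at $m$ are $x\in[0,\infty)^N$.

**Theorem 2.1** ([13]; [12] for $k=1$). *If $x_1\ge\dots\ge x_N\ge x_{N+1}=0$, then*
$$\Phi_k(x)_r=\sum_{j=\max(r,k)}^N\frac{x_j-x_{j+1}}{j}.$$

### 2.3 Three inequalities

Let $\xi$ be uniform in $\{\pm1\}^N$. Khintchine's inequality [19] states that $\mathbf E|\langle\xi,a\rangle|\ge\|a\|_2/\sqrt2$ for all $a\in\mathbb R^N$. The Efron–Stein inequality [18] states that every set function $F$ satisfies
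$$\operatorname{Var}F(S_p)\le p(1-p)\sum_i\mathbf E\big[(\partial_iF(S_p))^2\big].$$
Finally, if $Z$ is binomial with parameters $\rho-1\ge0$ and $p>0$, then
$$\Pr(Z<K)\le2\Big(\frac K{\rho p}\Big)^2.\tag{3}$$
Indeed, the identity $\binom{\rho-1}{z}\frac1{(z+1)(z+2)}=\binom{\rho+1}{z+2}\frac1{\rho(\rho+1)}$ gives $\mathbf E\frac1{(Z+1)(Z+2)}\le(\rho p)^{-2}$. Since $(Z+1)(Z+2)\le2K^2$ when $Z<K$, Markov's inequality gives (3).

## 3 Landscape games and linear models

Here we bound the credit moved in one landscape game and compare it with every other allocation rule.

### 3.1 Stability

**Theorem 3.1.** *For $1\le k\le N$ and $x,x'\in[0,\infty)^N$,*
$$\|\Phi_k(x)-\Phi_k(x')\|_1\le\Big(\frac32+\log\frac Nk\Big)\|x-x'\|_\infty.$$

*Proof.* The segment from $x$ to $x'$ splits into finitely many closed pieces, on each of which one permutation sorts the coordinates. By symmetry it suffices to bound $\|Bz\|_1$ for $\|z\|_\infty\le1$, where $B$ is the linear map in Theorem 2.1.

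Let $\xi\in\{\pm1\}^N$ and $a_j=(\xi_1+\dots+\xi_j)/j$. With $z_{N+1}=0$, summation by parts gives
$$\langle\xi,Bz\rangle=\sum_{j=k}^Na_j(z_j-z_{j+1})\le|a_k|+\sum_{j=k+1}^N|a_j-a_{j-1}|.$$
Fix $j>k$, and put $\delta=a_j-a_{j-1}$ and $\bar a=(a_j+a_{j-1})/2$. Then
$$\xi_j=ja_j-(j-1)a_{j-1}=\bar a+(j-\tfrac12)\delta.$$
Since $|\bar a|\le1$, we have $|\delta|=\xi_j\delta$. Therefore
$$|\delta|+\frac{a_j^2-a_{j-1}^2}2=\delta(\xi_j+\bar a)=\frac{1-\bar a^2}{j-\frac12}\le\log\frac j{j-1}.$$
Summing over $j$ gives $\langle\xi,Bz\rangle\le|a_k|+a_k^2/2+\log(N/k)$. Now use $|a_k|\le1$ and maximize over $\xi$. ∎

By linearity, and after discarding null players, we obtain the following.

**Corollary 3.2.** *Let $M$ be finite and $f(\lambda)=\sum_{k,m}w_{(k,m)}\lambda(k,m)+b$. Let $D,D'$ be $\varepsilon$-matched, and let $N_m$ count the indices whose tent is positive at $m$ in at least one of them. Then*
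$$\Gamma_f(D,D')\le\varepsilon\sum_{m\in M}\ \sum_{k\le\min(K,N_m)}|w_{(k,m)}|\Big(\frac32+\log\frac{N_m}k\Big).$$

### 3.2 Optimality among all rules

Every vector $x\ge0$ is the vector of tent values at $m$ of the bars $(m-x_i,m+x_i)$. Two such diagrams are $\|x-x'\|_\infty$-matched. Thus any attribution rule for the coordinate $(k,m)$ gives a map $\psi$ as below. We assume neither Symmetry nor Linearity, and credits may be negative.

**Theorem 3.3.** *Let $h>0$, $1\le k\le N$ and $\psi:[0,h]^N\to\mathbb R^N$. Suppose that $\sum_i\psi_i(x)$ is the $k$-th largest coordinate $x_{(k)}$, and that $\psi_i(x)=0$ whenever $x_i=0$. If $\|\psi(x)-\psi(x')\|_1\le C\|x-x'\|_\infty$ for all $x,x'$, then*
$$C\ge\sum_{j=k}^N\frac1j>\log\frac Nk.$$

*Proof.* For $\alpha>0$ and $y\in[0,\infty)^N$ put $F(y)=\psi(\min(\alpha y,h))/\alpha$, with the minimum taken coordinatewise. This map is bounded and $C$-Lipschitz. By Rademacher's theorem it has a Jacobian $J$ almost everywhere. Averaging over signs gives
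$$\operatorname{tr}J=\mathbf E\langle\xi,J\xi\rangle\le C.$$
Let $Y$ have independent exponential coordinates of mean $1$. Since $F_i$ vanishes where $y_i=0$, integration by parts gives $\mathbf E\frac{\partial F_i}{\partial y_i}(Y)=\mathbf EF_i(Y)$. Hence
$$C\ge\mathbf E\operatorname{tr}J(Y)=\mathbf E\sum_iF_i(Y)=\mathbf E\min(Y_{(k)},h/\alpha).$$
Let $\alpha\to0$. With $Y_{(N+1)}=0$, the gap $Y_{(j)}-Y_{(j+1)}$ is exponential with mean $1/j$. Thus $\mathbf EY_{(k)}=\sum_{j=k}^N1/j$. ∎

The logarithm already appears for point clouds in the plane.

**Example 3.4 (A ladder).** Put $\delta=1/(2N)$ and $\eta=\delta^2/8$. Given $\eta\ge x_0>x_1>\dots>x_N>0$, take the points $(j\delta,0)$ and $(j\delta,1-x_j)$ for $0\le j\le N$.

Each row has diameter less than $3/4$. Two points in different rows and columns have distance at least $\sqrt{(1-\eta)^2+\delta^2}>1+\eta$. Thus at scales $r\in[3/4,1+\eta]$, the Vietoris–Rips complex consists of two full simplices joined by the rungs with $1-x_j\le r$. The degree $1$ bars alive at $m=1$ are therefore born at $1-x_1,\dots,1-x_N$ and die after $1+\eta$. Their tent values at $m=1$ are $x_1,\dots,x_N$.

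Take $f(\lambda)=\lambda(1,1)$, $\varepsilon=\eta/(4N+4)$ and $x_j=4\varepsilon(N+1-j)$. For $k=1$ the matrix $B$ has trace $H_N$, so $\|B\xi\|_1\ge H_N$ for some signs $\xi$. Replace $x_j$ by $x_j+\varepsilon\xi_j$ for $j\ge1$. The cloud moves by at most $\varepsilon$. The spacing of the births forces every matching of cost at most $2\varepsilon$ to pair these $N$ bars in order. Hence
$$\Gamma_f(D,D')\ge\varepsilon H_N\ge\frac\varepsilon3\log\frac1{128\varepsilon}.$$

## 4 Nonlinear models on persistence landscapes

Here we show that the depths of the points determine the condition number.

### 4.1 Depth

Fix a total order on the points of $D$ in which longer bars come first. For $m\in M$, the *list at $m$* consists of the points with $\ell_i(m)>0$, sorted by decreasing tent value. Ties are broken by the fixed order. For $i$ in this list, let $A_i(m)$ be the set of points preceding it.

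**Definition 4.1.** The *depth* $\rho_i$ is the smallest position of $i$ in any list, or $\infty$ if $i$ is in no list. Put $\theta_i=\min(1,K/\rho_i)$. Labelling the points so that $\rho_1\le\dots\le\rho_N$, we define
$$\kappa(D)=\sum_{s=1}^N\sqrt{\theta_s/s}.$$

**Example 4.2.** Let $K=1$ and $M=\mathbb R$, and fix a bar $I$.

- For $I$ alone, $\kappa=1$.
- For $N$ strictly nested bars with $I$ outermost, $\rho_s=s$ and $\kappa=H_N$.
- For $I$ together with $N-1$ disjoint bars inside it, the depths are $1,2,\dots,2$ and $\kappa\sim\sqrt{2N}$.

The model receives the same input in all three cases.

### 4.2 Stability

The *scan* of a coalition $S$ is the following procedure. Go down each list, asking of each point whether it belongs to $S$. Leave the list when $K$ members of $S$ have been found in it or when it ends. Earlier answers are reused, so no point is asked twice. There are finitely many distinct lists, and the answers determine $\Lambda_D(S)$.

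The set of points asked is
$$U_D(S)=\{i:\ |S\cap A_i(m)|<K\text{ for some }m\in M\text{ with }\ell_i(m)>0\}.$$
We call $V_D(S)=S\cap U_D(S)$ the set of *visible* points.

**Lemma 4.3** (after [14]). *Suppose that a deterministic procedure computes a game $u$ by membership questions, and asks the set $U(S)$ on input $S$. Then*
$$\sum_i|\varphi_i(u)|\le\|u\|_\infty\int_0^1\sqrt{\frac{\mathbf E|U(S_p)|}{p(1-p)}}\,dp.$$

*Proof.* Fix signs $\xi_i$ and put $Z_i=\mathbf 1_{\{i\in S_p\}}-p$. Then $\mathbf E[u(S_p)Z_i]=p(1-p)\,\mathbf E[\partial_iu(S_p)]$. Given all questions and answers, $u(S_p)$ is known, and $Z_i$ has mean zero for each unasked $i$. Hence
$$p(1-p)\sum_i\xi_i\,\mathbf E[\partial_iu(S_p)]=\mathbf E[u(S_p)Y],\qquad Y=\sum_{i\in U(S_p)}\xi_iZ_i.$$
In the order of the questions, the terms of $Y$ are martingale increments of conditional variance $p(1-p)$. Thus $\mathbf EY^2=p(1-p)\,\mathbf E|U(S_p)|$. Apply Cauchy–Schwarz and (1), and take $\xi_i$ to be the sign of $\varphi_i(u)$. ∎

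The shape of the tents enters through the next lemma. It is the reason that the number of grid points plays no role.

**Lemma 4.4.** *For every diagram,*
$$\int_0^1\sqrt{\frac{\mathbf E|U_D(S_p)|}{p(1-p)}}\,dp\le6\kappa(D).$$

*Proof.* Every tent is $1$-Lipschitz. Hence $\ell_j-\ell_i$ is nonincreasing on $[b_i,c_i]$ and nondecreasing on $[c_i,d_i]$. It follows that $A_i(m)$ shrinks as $m$ approaches $c_i$ from either side.

There are therefore at most two minimal sets among the $A_i(m)$, and each has at least $\rho_i-1$ elements. If $i\in U_D(S_p)$, one of them contains fewer than $K$ members of $S_p$. By (3),
$$\Pr(i\in U_D(S_p))\le y_i^2,\qquad y_i=\min(1,2\theta_i/p).$$
Label the points by increasing depth, so that $y_1\ge\dots\ge y_N\ge y_{N+1}=0$. The triangle inequality for $y=\sum_s(y_s-y_{s+1})\mathbf 1_{[s]}$ gives
$$\sqrt{\mathbf E|U_D(S_p)|}\le\|y\|_2\le\sum_s(\sqrt s-\sqrt{s-1})\,y_s\le\sum_s\frac{y_s}{\sqrt s}.$$
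It remains to note that, for $a\ge0$,
$$\int_0^1\frac{\min(1,a/p)}{\sqrt{p(1-p)}}\,dp\le4\sqrt a.$$
For $a\ge1$ the integral is $\pi$. For $a=\sin^2\alpha$ with $\alpha\in[0,\pi/2]$, it is $2\alpha+\sin2\alpha=4\int_0^\alpha\cos^2t\,dt\le4\sin\alpha$. Take $a=2\theta_s$ and use $4\sqrt2<6$. ∎

**Theorem 4.5.** *If $f$ is $L$-Lipschitz and $D,D'$ are $\varepsilon$-matched, then*
$$\Gamma_f(D,D')\le6L\varepsilon\,(\kappa(D)+\kappa(D')).$$
*If $U_D(S)=U_{D'}(S)$ for all $S$, then $\Gamma_f(D,D')\le6L\varepsilon\,\kappa(D)$.*

*Proof.* The game $u=v_f(\cdot\,;D')-v_f(\cdot\,;D)$ satisfies $\|u\|_\infty\le L\varepsilon$ by (2). Running both scans computes $u$ and asks the set $U_D(S)\cup U_{D'}(S)$. Apply Lemmas 4.3 and 4.4, together with subadditivity of the square root. ∎

### 4.3 The condition number

**Definition 4.6.** The *condition number* of $D$ is
$$\operatorname{cond}(D)=\limsup_{\varepsilon\to0}\ \sup_{f,D'}\frac{\Gamma_f(D,D')}\varepsilon.$$
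Here $f$ is $1$-Lipschitz and $D'$ is $\varepsilon$-matched with $D$ on the same index set $[N]$.

For finite $M$, the diagram is in *general position* if no birth or death lies in $M$ and the positive tent values at each $m\in M$ are distinct. For $M=\mathbb R$, we require distinct births, distinct deaths and no diagonal points.

The lower bound always uses the same perturbation, the *widened* diagram $D_t=\{(b_i-t,d_i+t)\}_{i=1}^N$.

**Lemma 4.7.** *Suppose that distinct landscapes $\Lambda_D(S)$ are at distance at least $2r$. Let $u$ be a game with $|u|\le1$ whose value depends only on $\Lambda_D(S)$. Then there is a $1$-Lipschitz model $f$ such that*
$$v_f(\cdot\,;D_t)-v_f(\cdot\,;D)=t\,u\qquad\text{for }0\le t\le r.$$

*Proof.* Regard $u$ as a function on the finite set of landscapes $z=\Lambda_D(S)$, so that $u(0)=0$. Define
$$f(y)=-\sum_zu(z)\max(0,\,r-\|y-z\|_\infty).$$
The summands are $1$-Lipschitz and vanish outside disjoint open balls. If $y$ and $y'$ lie in the balls around $z\ne z'$, then
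$$|f(y)-f(y')|\le2r-\|y-z\|_\infty-\|y'-z'\|_\infty\le\|y-y'\|_\infty.$$
In all other cases at most one summand is involved. Thus $f$ is $1$-Lipschitz.

Widening raises every positive entry of a landscape by exactly $t$ and changes no entry by more than $t$. If $z=\Lambda_D(S)\ne0$, the value of $f$ therefore changes from $-u(z)r$ to $-u(z)(r-t)$. If $z=0$, both values are $0$. ∎

**Lemma 4.8.** *For every diagram,*
$$\int_0^1\mathbf E\sqrt{|V_D(S_p)|}\,\frac{dp}p\ge\frac12\kappa(D).$$

*Proof.* Label the points by increasing depth. For $s$ of finite depth, let $A_s$ be a set $A_s(m)$ of size $\rho_s-1$. Its members have smaller depth than $s$. Hence $A_s\subset[s-1]$ and $\rho_s\le s$.

Since $\sqrt n\ge\frac12\sum_{j\le n}j^{-1/2}$ and $V_D(S)\subset S$, we have
$$\sqrt{|V_D(S)|}\ge\frac12\sum_{s\in V_D(S)}|S\cap[s]|^{-1/2}.$$
A point $s\in S$ is visible if $|S\cap A_s|<K$. The integral in the statement is therefore at least $\frac12\sum_sI_s$, summed over the points of finite depth, where
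$$I_s=\int_0^1\mathbf E\Big[\mathbf 1_{\{|S_p\cap A_s|<K\}}\big(1+|S_p\cap[s-1]|\big)^{-1/2}\Big]\,dp.$$

Give the points independent uniform arrival times in $[0,1]$, and regard $p$ as the arrival time of $s$. Let $R$ be the position of $s$ in the arrival order of $[s]$, and $R'$ its position within $A_s\cup\{s\}$. Then $I_s=\mathbf E[\mathbf 1_{\{R'\le K\}}R^{-1/2}]$, and $\Pr(R'\le K)=\theta_s$.

Given $R'=j$, each of the other $s-\rho_s$ points precedes $s$ with probability $j/(\rho_s+1)$. For $j\le\min(K,\rho_s)$ this gives
$$\mathbf E[R\mid R'=j]=j\,\frac{s+1}{\rho_s+1}\le\frac{js}{\rho_s}\le s\theta_s.$$
By Jensen's inequality, $I_s\ge\theta_s(s\theta_s)^{-1/2}=\sqrt{\theta_s/s}$. ∎

**Theorem 4.9.** *If $D$ is in general position, then $\frac13\kappa(D)\le\operatorname{cond}(D)\le6\kappa(D)$. Moreover, a single $1$-Lipschitz model satisfies $\Gamma_f(D,D_t)\ge\frac13t\,\kappa(D)$ for all sufficiently small $t>0$.*

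*Proof.* For finite $M$, small perturbations of $D$ leave every list unchanged. For $M=\mathbb R$, no other tent passes through the apex of $\ell_i$, since it would share a birth or a death with $i$. The smallest of the sets $A_i(m)$ is then $A_i(c_i)$, which consists of the other bars containing bar $i$. This set is also unchanged by small perturbations. In both cases $U_{D'}=U_D$ for $D'$ near $D$, and Theorem 4.5 gives the upper bound.

For the lower bound, observe that $\Lambda_D(S)$ determines $V_D(S)$. For finite $M$, the point $i$ is visible exactly when $\Lambda_D(S)(k,m)=\ell_i(m)>0$ for some $(k,m)$. For $M=\mathbb R$, it is visible exactly when this holds for some $k$ with $m=c_i$.

For nonempty $V\subset[N]$, let $g_V$ be the indicator of $\{S:V_D(S)=V\}$. If $i\in V$, then $g_V$ vanishes on coalitions that omit $i$. By (1),
$$\varphi_i(g_V)=\int_0^1\Pr(V_D(S_p)=V)\,\frac{dp}p\qquad(i\in V).$$
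Thus $\|\varphi(g_V)\|_2$ is at least $\sqrt{|V|}$ times this integral. Khintchine's inequality and Lemma 4.8 give
$$\mathbf E_\xi\sum_V|\langle\xi,\varphi(g_V)\rangle|\ge\frac1{\sqrt2}\int_0^1\mathbf E\sqrt{|V_D(S_p)|}\,\frac{dp}p\ge\frac{\kappa(D)}{\sqrt8}.$$
Fix signs $\xi$ for which the sum is at least its mean, and put
$$u=\sum_V\operatorname{sign}\big(\langle\xi,\varphi(g_V)\rangle\big)\,g_V.$$
The games $g_V$ have disjoint supports, so $|u|\le1$. Also $u(S)$ depends only on $\Lambda_D(S)$, and
$$\|\varphi(u)\|_1\ge\langle\xi,\varphi(u)\rangle\ge\kappa(D)/3.$$
There are finitely many landscapes $\Lambda_D(S)$, so Lemma 4.7 applies for some $r>0$ and provides the model. ∎

## 5 The modulus of continuity

Here we bound the credit moved uniformly over diagrams and show that the bound is sharp. For $Q\ge1$ define
$$\Psi(N,Q)=\int_0^N\min\Big(\frac1{\sqrt x},\frac{\sqrt Q}x\Big)dx=\sqrt{\min(N,Q)}\,\Big(2+\log^+\frac NQ\Big).$$
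This function is nondecreasing in both variables, and $\Psi(N,cQ)\le\sqrt c\,\Psi(N,Q)$ for $c\ge1$.

### 5.1 Upper bound

**Lemma 5.1.** *Suppose that $D$ has at most $N$ off-diagonal points, and that their births take at most $w\ge1$ distinct values. Then $\kappa(D)\le\Psi(N,K\min(|M|,w))$.*

*Proof.* Each list has at most $r$ points in its first $r$ positions, so at most $r|M|$ points have depth at most $r$. Among bars with a common birth, a bar that is earlier in the fixed order precedes a later one in every list containing the later one. Thus at most $r$ of them have depth at most $r$.

Hence $\rho_s\ge s/\min(|M|,w)$. With $Q=K\min(|M|,w)$ we get $\sqrt{\theta_s/s}\le\min(s^{-1/2},\sqrt Q/s)$. Diagonal points contribute nothing to $\kappa$. Compare the sum with the integral. ∎

We now round the diagrams at all scales below $\varepsilon$, as in a standard chaining argument. This removes the dependence on fine grids and on very short bars.

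**Theorem 5.2.** *Let $D,D'\subset[0,G]^2$ be $\varepsilon$-matched, with $0<\varepsilon\le G$, and let $f$ be $L$-Lipschitz. Put $Q=K\min(|M|,G/\varepsilon)$. Suppose that, for each $j\ge0$, each diagram has at most $n_j$ bars longer than $2^{-j}\varepsilon$. Then*
$$\Gamma_f(D,D')\le72L\varepsilon\sum_{j\ge0}2^{-j/2}\,\Psi(n_j,Q).$$
*In particular, if each diagram has at most $N$ off-diagonal points, then $\Gamma_f(D,D')\le250L\varepsilon\,\Psi(N,Q)$.*

*Proof.* Put $\delta_j=2^{-j}\varepsilon$. Obtain $D^j$ from $D$ by replacing each birth $b_i$ with
$$\min\big(d_i,\ \delta_j\lceil b_i/\delta_j\rceil+\delta_j\big)\in[b_i,b_i+2\delta_j].$$
Define $D'^j$ in the same way. Bars of length at most $\delta_j$ collapse to the diagonal. The remaining births are multiples of $\delta_j$ in $(0,G)$. By Lemma 5.1, both $\kappa(D^j)$ and $\kappa(D'^j)$ are at most
$$\Psi(n_j,2^jQ)\le\Psi_j:=2^{j/2}\Psi(n_j,Q).$$

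The diagrams $D^j,D^{j+1}$ are $2\delta_j$-matched, and so are $D'^j,D'^{j+1}$. The diagrams $D^0,D'^0$ are $3\varepsilon$-matched. By (1) and (2), the credits of $D^j$ and $D'^j$ converge to those of $D$ and $D'$. Theorem 4.5 and the triangle inequality give
$$\Gamma_f(D,D')\le6L\Big(6\delta_0\Psi_0+4\sum_{j\ge0}\delta_j(\Psi_j+\Psi_{j+1})\Big)\le72L\sum_{j\ge0}\delta_j\Psi_j.$$
The last assertion follows from $72/(1-2^{-1/2})<250$. ∎

Finite point clouds at Hausdorff distance at most $\delta$ have Vietoris–Rips diagrams at bottleneck distance at most $2\delta$ [4]. This gives a bound that does not involve the sample size.

**Corollary 5.3.** *Let $X,Y\subset\mathbb R^a$ be finite sets of diameter at most $G$, at Hausdorff distance at most $\varepsilon/2$, where $0<\varepsilon\le G$. Let $D,D'$ be their Vietoris–Rips diagrams in degree $h\ge1$, with any matching of cost at most $\varepsilon$. There is an absolute constant $C$ such that every $L$-Lipschitz model satisfies*
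$$\Gamma_f(D,D')\le C\,a(h+1)\,L\sqrt K\,\min\big(\varepsilon\sqrt{|M|},\sqrt{G\varepsilon}\big)\log\frac{9G}\varepsilon.$$

*Proof.* Let $0<\delta\le G$, and let $X_0$ be a maximal $\delta/4$-separated subset of $X$. Comparing volumes gives $|X_0|\le(9G/\delta)^a$. The diagram of $X_0$ is within $\delta/2$ of $D$, so the bars of $D$ longer than $\delta$ are matched to distinct bars of $X_0$. Each of those is created by a different $h$-simplex, so there are at most $|X_0|^{h+1}$ of them. The same holds for $Y$.

Apply Theorem 5.2 with $n_j=(9\cdot2^jG/\varepsilon)^{a(h+1)}$, and use $\Psi(n_j,Q)\le\sqrt Q\,(2+\log n_j)$. ∎

For a fixed finite grid, the order $\varepsilon\log(1/\varepsilon)$ cannot be improved in general, by Example 3.4.

### 5.2 Lower bound

Theorem 4.9 only concerns perturbations smaller than the gaps between the landscapes of coalitions. To reach a prescribed $\varepsilon$, we place the bars on a lattice and give them large multiplicities. The model asks which half of the window carries more landscape mass.

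**Theorem 5.4.** *Let $M$ be $\mathbb R$ or the uniform grid of $|M|\ge5$ points from $0$ to $G$. Let $N\ge2$, $0<\varepsilon\le G/(16\log_2N)$ and $Q=K\min(|M|,G/\varepsilon)$. There are a $1$-Lipschitz model $f$ and $\varepsilon$-matched diagrams $D,D'\subset[0,G]^2$, with at most $N$ points, such that the following hold.*

1. *The model makes the same prediction on $D$ and $D'$.*
2. *The bars form a left and a right family, separated by a gap of at least $G/16$.*
3. *From $D$ to $D'$, the left family gains at least $c\,\varepsilon\,\Psi(N,Q)$ credit and the right family loses the same amount. Here $c>0$ is an absolute constant.*

*Proof.* A model may ignore coordinates. If $M=\mathbb R$, we may therefore replace it by a uniform grid with at least $G/\varepsilon$ points. So assume that $M$ is finite, with mesh $g\le G/4$.

**Step 1: parameters.** Let $\sigma$ be the least multiple of $g$ with $\sigma\ge\varepsilon$. Then $\sigma\le2\max(g,\varepsilon)$. Put $\eta=\sigma/\lceil\sigma/\varepsilon\rceil$, so that $\varepsilon/2\le\eta\le\varepsilon$ and $\sigma$ is a multiple of $\eta$.

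Take a longest progression of grid points with step $\sigma$ in $[G/8,3G/8]$. Its size $w_0$ satisfies
$$w_0\ge\max\Big(1,\frac G{4\sigma}-1\Big)\ge\frac G{8\sigma},\qquad w_0\le\min\Big(|M|,1+\frac G{4\varepsilon}\Big).$$
Hence $Q/20\le Kw_0\le Q$. Put
$$K'=\min(K,\lfloor N/2\rfloor),\qquad w=\min(w_0,\lfloor N/(2K')\rfloor),\qquad q=K'w.$$
Then $\min(N,Q)/20\le q\le\min(N/2,Q)$. Let $J$ be the largest integer with $2q(2^J-1)\le N$. We have $1\le J\le\log_2N$ and $J>\log_2(N/Q)-2$. Thus $2+\log^+(N/Q)\le5J$, and
$$J\sqrt q\ge\Psi(N,Q)/25.\tag{4}$$
Let $m_1,\dots,m_w$ be the first $w$ points of the progression. Our model will read only $K'$ layers, at the points $m_a$ and $G-m_a$. From now on we write $K$ for $K'$ and take these $2w$ points as the grid.

**Step 2: the diagrams and the model.** For $a\in[w]$ and $0\le j<J$, let $I_{a,j}$ be the bar with centre $m_a$ and half-length $(J-j)\eta$. We call $j$ its *level*. The left family $A$ consists of $K2^j$ copies of each $I_{a,j}$. The right family is its mirror image under $m\mapsto G-m$.

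Let $D$ be their union, which has $2q(2^J-1)\le N$ points, and let $D'=D_{\eta/2}$. Since $J\eta\le G/16$, even the widened left bars lie in $[G/32,15G/32]$. This proves assertion 2.

Let $\beta_{a,j}(S)$ count the members of $S$ whose bars contain $I_{a,j}$. Counting landscape entries by height gives
$$T(S):=\frac1\eta\sum_{k\le K}\sum_{a\le w}\Lambda_D(S)(k,m_a)=\sum_{j<J}T_j(S),\qquad T_j=\sum_{a\le w}\min(K,\beta_{a,j}).$$
The function $T$ is integer valued and nondecreasing, and depends only on $S\cap A$. Define $T'$ in the same way for the right family, and put $u=\operatorname{sign}(T-T')$, with $\operatorname{sign}0=0$.

All tent values on our grid are multiples of $\eta$. Lemma 4.7 with $r=\eta/2$ therefore gives a $1$-Lipschitz model with
$$v_f(\cdot\,;D')-v_f(\cdot\,;D)=\tfrac\eta2\,u.$$
By symmetry $u$ vanishes on the full coalition, which proves assertion 1. By Efficiency and (4), it remains to show that $\sum_{i\in A}\varphi_i(u)\ge c'J\sqrt q$ for an absolute $c'>0$.

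**Step 3: concentration of $T$.** The bar $I_{a',j-t}$ can contain $I_{a,j}$ only if $t\ge0$ and $|a-a'|\le t$. For a point $i\in A$ of level $j-t$, the difference $\partial_iT_j(S)$ is therefore a sum of at most $2t+1$ indicators of events $\{\beta_{a,j}(S\setminus\{i\})<K\}$.

Put $x_j=2^jp$. Counting only the copies of $I_{a,j}$ and using (3), each such event has probability at most $\min(1,2x_j^{-2})$ for $S=S_p$. The Efron–Stein inequality gives
$$\operatorname{Var}T_j(S_p)\le p\sum_{t\ge0}q\,2^{j-t}(2t+1)^2\min(1,2x_j^{-2})=34\,q\min(x_j,2/x_j).$$
The square roots of these bounds decay geometrically on both sides of $x_j=\sqrt2$. Summing them gives, for every $p\in(0,1)$,
$$\sqrt{\operatorname{Var}T(S_p)}\le\frac{2\cdot2^{1/4}\sqrt{34q}}{1-2^{-1/2}}\le50\sqrt q.\tag{5}$$

**Step 4: pivotal points.** Let $P(S)$ count the points $i\in S\cap A$ with $T(S\setminus\{i\})<T(S)$. Each is among the first $K$ members of $S$ in the list at some $m_a$. Thus $P\le q$.

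Suppose that $2^{-j-5}<p\le2^{-j-4}$ for some $0\le j<J$. The number of bars containing $I_{a,j}$ is at most $\sum_{t\ge0}(2t+1)K2^{j-t}=6K2^j$. For a copy $i$ of $I_{a,j}$, Markov's inequality gives $\beta_{a,j}(S_p\setminus\{i\})<K$ with probability at least $1/2$. If also $i\in S_p$, which is an independent event, then $i$ is counted by $P$. Hence
$$\mathbf EP(S_p)\ge q2^jp/2\ge q/64.$$
Since $P\le q$, it follows that $\Pr(P\ge q/128)\ge1/128$. By (5) and Chebyshev's inequality, the event
$$\mathcal G=\{P\ge q/128,\ \ |T-\mathbf ET|\le800\sqrt q\}$$
has probability at least $1/256$. On this event $T$ takes at most $1601\sqrt q$ values.

**Step 5: ties.** The variable $T'(S_p)$ is independent of $S_p\cap A$ and has the same law as $T(S_p)$. By Cauchy–Schwarz,
$$\Pr(\mathcal G,\ T=T')\ge\sum_n\Pr(\mathcal G,\ T=n)^2\ge\frac{2^{-16}}{1601\sqrt q}.$$
The game $u$ is nondecreasing in each point of $A$. When $T=T'$, removing any point counted by $P$ lowers $u$ by $1$. Therefore
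$$\sum_{i\in A}\mathbf E[\partial_iu(S_p)]=\frac1p\,\mathbf E\sum_{i\in S_p\cap A}\partial_iu(S_p)\ge\frac1p\,\mathbf E\big[P\,\mathbf 1_{\{T=T'\}}\big]\ge\frac{c''\sqrt q}p$$
for $2^{-J-4}<p\le2^{-4}$, with an absolute $c''>0$. For all other $p$ the left side is nonnegative. By (1), $\sum_{i\in A}\varphi_i(u)\ge c''J\sqrt q\,\log2$. ∎

## 6 Discussion

The total credit moved by LandscapeSHAP is far smaller, for large diagrams, than the bound obtained one player at a time. Still, it does not share the Lipschitz stability of landscapes, whose constant is independent of the diagram. Theorem 3.3 shows that no rule with Efficiency and Null player can restore that property. The number $\kappa(D)$ measures the loss and can be reported next to an explanation at little cost.

The nonlinear models in our lower bounds are built for the purpose. A particular trained model may be more stable, as Corollary 3.2 shows for linear ones. We have not optimized the absolute constants in Sections 4 and 5. We end with three questions that this paper does not settle.

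1. Can a rule that keeps Efficiency and Null player, but gives up Linearity, avoid the factor $\sqrt Q$ for nonlinear models? Theorem 3.3 forces only the logarithm.
2. In which dimensions do point clouds attain the order $\sqrt\varepsilon\,\log(1/\varepsilon)$ of Corollary 5.3 for $M=\mathbb R$? Theorem 5.4 is a statement about diagrams.
3. How fast does $\kappa$ grow for the Čech or Vietoris–Rips diagram of a large random sample?
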